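\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Car}{Car}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}

\title{When does the Schr\"odinger residual control the potential?\\ A Carleson condition on the terminal law}
\author{Claude}
\date{Autonomous unpublished manuscript}

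\begin{document}
\maketitle

\begin{abstract}
A Schr\"odinger potential can be learned by minimizing the residual of a fixed-point equation $g=\cC[g]$. We determine for which terminal laws $\nu$ this residual controls the error in $g$ linearly. The reference process is Brownian motion on $[0,T]$, the initial law is comparable to the uniform law on a smooth, positively curved convex body in $\R^d$, and $\nu$ is arbitrary. The linearization of $\cC$ then has a spectral gap if and only if $\nu$ satisfies an explicit Carleson condition. Uniformly in $\nu$ and $T$, the inverse gap is comparable to $1+\Car(\nu)/T$, where $\Car(\nu)$ is the Carleson constant. The same quantity determines the best constant in a global error bound and the contraction rate of Sinkhorn's iteration. A moment of order $(d+1)/2$ is sufficient and no lower moment is, while for rotation-invariant laws the threshold is the Cauchy tail. For the Cauchy law itself the gap is positive, although the potential is unbounded and residual stability in Hilbert's metric fails.
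\end{abstract}

\section{Introduction}

The Schr\"odinger bridge between two laws $\mu$ and $\nu$ on $\R^d$ has these laws at times $0$ and $T$, and otherwise departs as little as possible from a reference process. We take Brownian motion as the reference, with kernel $q_T(x,y)=(2\pi T)^{-d/2}e^{-|x-y|^2/2T}$. For a positive function $g$ put
\[
D_g(x)=\int\frac{q_T(x,z)}{g(z)}\,\nu(dz),\qquad
\cC[g](y)=\int\frac{q_T(x,y)}{D_g(x)}\,\mu(dx).
\]
The endpoints of the bridge have the joint law
\begin{equation}\label{eq:pi}
\pi(dx,dy)=\frac{q_T(x,y)}{D^\star(x)\,g^\star(y)}\,\mu(dx)\,\nu(dy),
\qquad g^\star=\cC[g^\star],\quad D^\star=D_{g^\star}.
\end{equation}

Belomestny, Naumov, Puchkin and Suchkov \cite{BNPS} estimate $g^\star$ by minimizing an empirical discrepancy between $g$ and $\cC[g]$. Their setting is asymmetric: $\mu$ has compact support, whereas $\nu$ has full support and sub-Gaussian tails. They bound the residual risk of the estimator. As future work they mention heavier tails, and an error bound based on a spectral gap in Hilbert's metric.

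This asymmetry raises a sharper question. \emph{For a fixed compactly supported $\mu$, exactly which terminal laws make the residual a faithful measure of the error?} Some restriction is needed. Remote mass of $\nu$ has to come from a thin cap of the support of $\mu$. If there is too much of it, the cap and the remote mass nearly decouple from the rest of the bridge, and $g$ can be rescaled on that mass with almost no effect on the residual. We show that this is the only obstruction, and that it determines the conditioning of the problem up to constants.

\paragraph{Contributions}
\begin{itemize}[noitemsep]
\item We prove the two-sided estimate $1/\gamma\asymp1+\Car(\nu)/T$ for the spectral gap $\gamma$ of the linearized equation, for all $\nu$ and $T$ (Theorem~\ref{thm:main}). The constant $\Car(\nu)$ is read off from $\nu$ without solving for the bridge.
\item We show that the best constant in a global inequality between the squared error and the residual risk is comparable to $(1+\Car(\nu)/T)^2$ (Theorem~\ref{thm:residual}). We also obtain the order of the contraction rate of Sinkhorn's iteration (Corollary~\ref{cor:sinkhorn}).
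\item We derive sharp polynomial tail thresholds, and show that Hilbert's metric does not reach them (Section~\ref{sec:examples}).
\end{itemize}

\subsection{Related work}

\paragraph{Residuals and spectral gaps}
On compact spaces, Belomestny \cite{B26} reduces uniform estimation of the potentials to a residual stability inequality. He verifies it with polynomial constants for weak interactions and for a class of finite models. For matrices, the gap gives the asymptotic rate of Sinkhorn's iteration \cite{Knight}, and He \cite{He} proved that it also gives a global rate. We use his argument in Corollary~\ref{cor:sinkhorn}.

\paragraph{Bounded terminal laws}
The closest lower bounds on $\gamma$ come from the strong concavity estimates of Delalande \cite{Del} and of Chizat, Delalande and Va\v{s}kevi\v{c}ius \cite{CDV}. For log-concave $\mu$ and bounded supports, \cite{CDV} obtains a contraction rate of order $T$ divided by the size of the cost, and a Gaussian example indicates that this order is tight. Theorem~\ref{thm:main} replaces the diameter of the support of $\nu$ by $\Car(\nu)$, and gives a matching bound for each individual $\nu$.

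\paragraph{Unbounded terminal laws}
Exponential convergence of Sinkhorn's iteration is known under weak log-concavity \cite{CDG}, under semiconcavity together with a transport inequality \cite{CCGT}, and for tails that are light relative to the exponential of the cost \cite{Eck}. For unregularized transport, Delalande and M\'erigot \cite{DM} prove strong convexity of the dual when the potentials are bounded, which they deduce from a moment of order $p>d$. See \cite{Ruan} for stability estimates under weaker moments. All of these are sufficient conditions. We know of no earlier characterization of the gap in terms of $\nu$.

\paragraph{Tools}
Our condition is modelled on Carleson's \cite{Car}. The lower bound on $\gamma$ uses localization \cite{KLS} and Muckenhoupt's criterion \cite{Muck}. The quantity $\beta$ in \eqref{eq:beta} is the constant in the semiboundedness inequality for self-concordant barriers \cite{NN}. The main new step is the construction of a bottleneck in Lemma~\ref{lem:bottleneck} and Proposition~\ref{prop:converse}.

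\paragraph{Notations}
$B(x,r)$ is a closed Euclidean ball, and $u,v$ denote unit vectors. We write $\clip(t,a,b)$ for the point of $[a,b]$ nearest to $t$, and $\osc$ for the essential oscillation. For a convex body $K$ with interior $\Omega$, we put $\delta(x)=\operatorname{dist}(x,\partial K)$. This function is concave on $K$.

\section{The residual risk and its linearization}

Since $q_T$ is continuous and positive, a coupling of the form \eqref{eq:pi} exists and is unique for any two probability laws, with no moment assumption \cite{Jam,GNB}. Thus $g^\star$ is determined up to a constant factor. We assume throughout that $\nu$ is not a point mass.

Let $(X,Y)\sim\pi$. We write $\pi_x$ for the law of $Y$ given $X=x$, and $\E_x,\Var_x,\Cov_x$ for its moments. Call $g$ \emph{admissible} if $D_g<\infty$ $\mu$-almost everywhere. For such $g$,
\begin{equation}\label{eq:ratio}
\frac{D_g(x)}{D^\star(x)}=\E_x\frac{g^\star}{g},\qquad
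\frac{\cC[g](y)}{g^\star(y)}=\E\Big[\frac{1}{\E_X[g^\star/g]}\,\Big|\,Y=y\Big].
\end{equation}
The operator $\cC$ is homogeneous of degree one, so the difference $g-\cC[g]$ can be made small merely by rescaling $g$. We therefore use a scale-invariant risk and a scale-invariant error:
\[
\cR(g)=\int\Big(\sqrt{\cC[g]/g}-1\Big)^2d\nu,\qquad
\err(g)=\inf_{c\in\R}\int\min\big\{1,\ |\log(g/g^\star)-c|^2\big\}\,d\nu .
\]
The risk is the squared Hellinger distance between $\nu$ and the terminal law of the bridge built from $g$. On each set $\{\osc\log(g/g^\star)\le H\}$ it is comparable to $\Var_\nu\log(g/\cC[g])$, the population version of the training loss in \cite{BNPS}.

For bounded $h$, \eqref{eq:ratio} gives, uniformly in $y$,
\begin{equation}\label{eq:lin}
\log\frac{\cC[g^\star e^{th}]}{g^\star}=tPh+O(t^2),\qquad Ph(y)=\E[\,\E_Xh\mid Y=y\,].
\end{equation}
The Markov operator $P$ is self-adjoint and nonnegative on $L^2(\nu)$. Its Dirichlet form and spectral gap are
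\[
\cE(h)=\ip{h}{h-Ph}_{L^2(\nu)}=\int\Var_x(h)\,\mu(dx),\qquad
\gamma=\inf_h\frac{\cE(h)}{\Var_\nu(h)}\in[0,1].
\]
Equivalently, $1-\gamma$ is the squared maximal correlation of $X$ and $Y$.

\section{Main results}

We make two assumptions on $\mu$ and none on the tails of $\nu$.
\begin{itemize}
\item[(K)] The support of $\mu$ is a convex body $K$. There are $0<r_0\le R_0$ such that for every $u$ some point $\xi_u$ satisfies
\[
B(\xi_u-r_0u,\,r_0)\subseteq K\subseteq B(\xi_u-R_0u,\,R_0).
\]
\item[(R)] There are $\kappa\ge0$ and $c_\pm>0$ such that $\mu$ has a density between $c_-\delta^\kappa$ and $c_+\delta^\kappa$ on $K$.
\end{itemize}
Condition (K) holds for intervals, for balls, and for convex bodies with $C^2$ boundary of positive curvature. The basic case of (R) is $\kappa=0$, a density bounded above and below. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,\kappa,r_0,R_0$ and $c_+/c_-$. Put
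\[
\alpha=\frac{d+1}{2}+\kappa .
\]
A cap of $K$ of height $s$ has $\mu$-mass of order $s^\alpha$, and its outer normals fill an angle of order $\sqrt s$. We pair this cap with the truncated cone
\[
\Gamma(u,s,b)=\Big\{y:\ |y|\ge\frac bs,\ \ \Big|\frac{y}{|y|}-u\Big|\le\sqrt s\Big\},\qquad s,b>0.
\]
With $\nu_p$ the law of $Y-p$, define
\[
[\nu]=\inf\big\{b>0:\ \nu(\Gamma(u,s,b))\le s^\alpha\ \text{ for all }u,s\big\},\qquad
\Car(\nu)=\inf_{p\in\R^d}[\nu_p].
\]
Both quantities are multiplied by $a$ when $Y$ is replaced by $aY$, $a>0$.

The proof passes through the convex function $\varphi(x)=\log D^\star(x)+|x|^2/2T$, which is smooth on $\Omega$, and through
\begin{equation}\label{eq:beta}
\beta(\varphi)=\sup_{x\in\Omega,\ z\in K}\ip{\nabla\varphi(x)}{z-x}.
\end{equation}
A finite $\beta(\varphi)$ allows $D^\star$ to grow like a power of $1/\delta$ at the boundary.

\begin{theorem}\label{thm:main}
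Assume \emph{(K)} and \emph{(R)}. For every $\nu$ and every $T>0$,
\[
\frac1\gamma\ \asymp\ 1+\frac{\Car(\nu)}{T}\ \asymp\ 1+\inf_{p\in\R^d}\beta\big(\varphi-\ip p\cdot\big),
\]
where the three quantities may be simultaneously infinite. In particular, whatever the value of $T$, we have $\gamma>0$ if and only if
\begin{equation}\label{eq:carleson}
\sup_{u}\ \sup_{r\ge1}\ r^{\alpha}\,\nu\Big(|y|\ge r,\ \Big|\frac y{|y|}-u\Big|\le r^{-1/2}\Big)<\infty .
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
The complete proof is in Appendices~\ref{app:prelim} and~\ref{app:main}. We first reduce to $T=1$ and to a log-concave $\mu$.

\emph{Step 1.} On each segment in $K$, a bound on $\beta$ gives Muckenhoupt's condition for the weight $1/\varphi''$. Localization then yields $1/\gamma\le1+16\beta$.

\emph{Step 2.} Given $Y=y$, the point $X$ typically lies in a cap of height $O((1+\beta)/|y|)$ in the direction of $y$. Comparing masses gives $[\nu]\lesssim1+\beta$.

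\emph{Step 3.} We restrict \eqref{eq:beta} to $\delta(x)\ge\eps$ and take a maximizer, with value $B$. Beyond this point $\varphi$ rises by $B/2$ across a cap. From the Legendre transform of $\varphi$ we build a test function that is supported in one truncated cone and has Rayleigh quotient $O(1/B)$. A cap of macroscopic size is treated separately. This gives $\beta\lesssim1+[\nu]$ and, after centering, $\beta\lesssim1/\gamma$.
\end{proof}

\subsection{From the residual to the error}

Let $\Lambda\in[0,\infty]$ be the best constant in the inequality
\[
\err(g)\le\Lambda\,\cR(g)\qquad\text{for all admissible }g.
\]
No closeness of $g$ to $g^\star$ is required, so the inequality applies to any admissible estimator.

\begin{theorem}\label{thm:residual}
We have $4/\gamma^2\le\Lambda\le169/\gamma^2$. Hence, under \emph{(K)} and \emph{(R)},
\[
\Lambda\asymp\big(1+\Car(\nu)/T\big)^2,
\]
and $\Lambda$ is finite if and only if \eqref{eq:carleson} holds.
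\end{theorem}

\begin{proof}
Take $g=g^\star e^{th}$ with $h$ bounded. For small $t$ we have $\err(g)=t^2\Var_\nu(h)$, and \eqref{eq:lin} gives $\cR(g)=\frac{t^2}4\|h-Ph\|_{L^2(\nu)}^2+O(t^3)$. The spectrum of $I-P$ on functions of mean zero has minimum $\gamma$. Since bounded functions are dense, $\Lambda\ge4/\gamma^2$.

For the upper bound, rescale $g$ so that $h=\log(g^\star/g)$ has $\nu$-median zero. Put $f=\log(D_g/D^\star)$, $m=\cC[g]/g$ and $\chi=\clip(\cdot,-1,1)$. The measure $e^{h(y)-f(x)}\pi(dx,dy)$ has marginals $\mu$ and $m\nu$. Therefore
\[
I:=\int\chi(h)\,(m-1)\,d\nu=\E\Big[\big(\chi(h(Y))-\chi(f(X))\big)\big(e^{h(Y)-f(X)}-1\big)\Big].
\]
The product inside the expectation is nonnegative. If $a$ is the absolute value of its first factor, then $a\le\min\{2,|h-f|\}$, so $|e^{h-f}-1|\ge1-e^{-a}\ge a/3$. Put $N^2=\int\chi(h)^2d\nu$. As $\chi(h)$ has median zero, $N^2\le2\Var_\nu\chi(h)$. Thus
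\[
I\ge\tfrac13\,\cE(\chi(h))\ge\tfrac\gamma6N^2 .
\]
On the other hand, the identity $m-1=2(\sqrt m-1)+(\sqrt m-1)^2$ gives $I\le2N\sqrt{\cR(g)}+\cR(g)$. Since $\gamma\le1$, these two bounds force $\gamma N\le13\sqrt{\cR(g)}$. Finally, $\err(g)\le N^2$.
\end{proof}

\subsection{The fixed-point iteration}

Sinkhorn's iteration is $g_{k+1}=\cC[g_k]$. Its usual starting point is $g_0(y)=\int q_T(x,y)\,\mu(dx)$. Following \cite{He}, we measure progress by
\[
\Phi(g)=\int(g/g^\star)^2d\nu\int(g^\star/g)^2d\nu-1\ \ge0 .
\]
Let $\theta$ be the largest number such that $\Phi(\cC[g])\le(1-\theta)\Phi(g)$ whenever $\Phi(g)<\infty$.

\begin{corollary}\label{cor:sinkhorn}
Under \emph{(K)} and \emph{(R)}, $\theta\asymp T/(T+\Car(\nu))$. If $M=(\int|y|^\alpha d\nu)^{1/\alpha}$ is finite, then $\Phi(g_0)<\infty$ and
\[
\Phi(g_k)\le\Big(1-\frac{c\,T}{T+M}\Big)^k\Phi(g_0),\qquad k\ge0.
\]
\end{corollary}

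\begin{proof}
By \eqref{eq:lin}, $\Phi(g^\star e^{th})=4t^2\Var_\nu(h)+O(t^3)$ and $\Phi(\cC[g^\star e^{th}])=4t^2\Var_\nu(Ph)+O(t^3)$. So $1-\theta\ge(1-\gamma)^2$, and $\theta\le2\gamma$.

For the converse we repeat He's argument for matrices \cite{He}. Let $w=g/g^\star$ and $\tilde w=\cC[g]/g^\star$. Jensen's inequality in \eqref{eq:ratio} gives $\tilde w^{\pm1}\le P(w^{\pm1})$. Put $a_\pm=(\int w^{\pm1}d\nu)^2$, $A_\pm=\int w^{\pm2}d\nu$ and $\tau=(1-\gamma)^2$. Since $a_\pm\le A_\pm$,
\[
1+\Phi(\cC[g])\le\prod_\pm\big((1-\tau)a_\pm+\tau A_\pm\big)\le(1-\tau)a_+a_-+\tau A_+A_- .
\]
If $Z$ is the ratio of two independent copies of $w(Y)$, then $a_+a_-=\big(\E\frac{Z+Z^{-1}}2\big)^2\le\frac{1+A_+A_-}2$. Hence $\theta\ge(1-\tau)/2\ge\gamma/2$.

Now apply Theorem~\ref{thm:main}. Markov's inequality gives $[\nu]\le M$, and $\Phi(g_0)<\infty$ by Lemma~\ref{lem:start}.
\end{proof}

\section{Examples}\label{sec:examples}

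In this section $\kappa=0$, so $\alpha=(d+1)/2$.

\paragraph{The critical moment}
If $\nu(|y|\ge r)=O(r^{-(d+1)/2})$, then \eqref{eq:carleson} holds. Suppose that $Y$ has independent Student coordinates with $a$ degrees of freedom. The set in \eqref{eq:carleson} around a coordinate axis has mass of order $r^{-a}$. So $\gamma>0$ if and only if $a\ge(d+1)/2$. No moment of order below $(d+1)/2$ guarantees a gap.

\paragraph{Rotation-invariant laws}
Here the angular constraint in \eqref{eq:carleson} has probability of order $r^{-(d-1)/2}$. So $\gamma>0$ if and only if $\nu(|y|\ge r)=O(1/r)$. In every dimension, an isotropic Student law has a gap exactly when it has at least one degree of freedom.

\paragraph{The shape of the support}
Let $d\ge2$ and let $Y$ have independent Cauchy coordinates. If $\mu$ is uniform on a ball, then $\gamma=0$ by the first example. If $\mu$ is uniform on $[-1,1]^d$, then $\pi$ is a product of one-dimensional couplings. The maximal correlation of a product is the largest maximal correlation of a factor \cite{Wit}, so $\gamma>0$ by the case $d=1$. Thus (K) cannot be weakened to convexity.

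\paragraph{Hilbert's metric}
The Cauchy law separates our result from arguments based on a bounded normalizer or on the metric $\osc\log(g/g')$. The following statement is proved in Appendix~\ref{app:normalizer}.

\begin{proposition}\label{prop:cauchy}
Let $T=1$, let $\mu$ be uniform on $B(0,1)$, and let $\nu$ have density proportional to $(1+|y|^2)^{-(d+1)/2}$. Then $\gamma>0$, but $D^\star$ is unbounded on $\Omega$. Moreover, no constant $H$ satisfies $\osc h\le H\osc(h-Ph)$ for all bounded $h$.
\end{proposition}

\section{Conclusion}

For a smooth, positively curved convex support, the conditioning of $g=\cC[g]$ is determined by one explicit functional of the terminal law. This functional governs the spectral gap, the passage from residual risk to error, and the speed of Sinkhorn's iteration. Our results concern the population problem. Sample complexity bounds for heavy tails would also require concentration of the empirical risk, which we have not studied. The dependence of the constants on $d$ and a characterization for polytopes also remain open.

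\begin{thebibliography}{99}\small
\bibitem{B26} D. Belomestny. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152, 2026.
\bibitem{BNPS} D. Belomestny, A. Naumov, N. Puchkin and D. Suchkov. Schr\"odinger bridge problem via empirical risk minimization. arXiv:2602.08374, 2026.
\bibitem{Car} L. Carleson. Interpolations by bounded analytic functions and the corona problem. \emph{Ann. of Math.} 76:547--559, 1962.
\bibitem{CCGT} A. Chiarini, G. Conforti, G. Greco and L. Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235, 2024.
\bibitem{CDV} L. Chizat, A. Delalande and T. Va\v{s}kevi\v{c}ius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202, 2024.
\bibitem{CDG} G. Conforti, A. Durmus and G. Greco. Quantitative contraction rates for Sinkhorn's algorithm: beyond bounded costs and compact marginals. arXiv:2304.04451, 2023.
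\bibitem{Del} A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. \emph{AISTATS}, 2022.
\bibitem{DM} A. Delalande and Q. M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.} 172, 2023.
\bibitem{Eck} S. Eckstein. Hilbert's projective metric for functions of bounded growth and exponential convergence of Sinkhorn's algorithm. arXiv:2311.04041, 2023.
\bibitem{Fra} M. Fradelizi. Sections of convex bodies through their centroid. \emph{Arch. Math.} 69:515--522, 1997.
\bibitem{GNB} P. Ghosal, M. Nutz and E. Bernton. Stability of entropic optimal transport and Schr\"odinger bridges. \emph{J. Funct. Anal.} 283, 2022.
\bibitem{He} K. He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963, 2026.
\bibitem{Jam} B. Jamison. Reciprocal processes. \emph{Z. Wahrsch. Verw. Gebiete} 30:65--86, 1974.
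\bibitem{KLS} R. Kannan, L. Lov\'asz and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13:541--559, 1995.
\bibitem{Knight} P. A. Knight. The Sinkhorn--Knopp algorithm: convergence and applications. \emph{SIAM J. Matrix Anal. Appl.} 30:261--275, 2008.
\bibitem{Muck} B. Muckenhoupt. Hardy's inequality with weights. \emph{Studia Math.} 44:31--38, 1972.
\bibitem{NN} Yu. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{Ruan} Y. Ruan. Sharp conditioning and quantitative stability of optimal transport. arXiv:2610.07577, 2026.
\bibitem{Wit} H. S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28:100--113, 1975.
\end{thebibliography}

\appendix

\section{Caps, cones and integration by parts}\label{app:prelim}

For $x\in K$ let $\varrho_u(x)=\ip{\xi_u-x}{u}$ be the distance from $x$ to the supporting hyperplane with outer normal $u$. Then $\delta(x)\le\varrho_u(x)\le2R_0$.

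\begin{lemma}\label{lem:geometry}
Assume \emph{(K)} and \emph{(R)}.
\begin{enumerate}[label=\emph{(\alph*)},noitemsep]
\item For $x\in K$ we have $|x-\xi_u|^2\le2R_0\varrho_u(x)$ and $\varrho_u(x)\le2\varrho_v(x)+2R_0|u-v|^2$.
\item If $0<s\le r_0/2$, $e\perp u$ and $|e|\le\sqrt{r_0s}$, then $x=\xi_u-su+e$ lies in $K$ and $\delta(x)\ge s/4$.
\item For all $s>0$ we have $\mu(\varrho_u\le s)\le Cs^\alpha$. For $s\le R_0$, the set $\Omega\cap\{\varrho_u\le s\}$ contains a closed simplex $\Sigma$ with $\mu(\Sigma)\ge cs^\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first inequality is $|x-\xi_u+R_0u|^2\le R_0^2$. Since $\xi_v$ maximizes $\ip\cdot v$ on $K$, it implies
\[
\varrho_u(x)\le\varrho_v(x)+|x-\xi_u|\,|u-v|\le\varrho_v(x)+\tfrac12\varrho_u(x)+R_0|u-v|^2 .
\]
(b) The squared distance from $x$ to the centre of the inner ball is at most $(r_0-s)^2+r_0s\le(r_0-s/4)^2$.

(c) By (a), the cap lies in a cylinder of height $s$ and radius $\sqrt{2R_0s}$, and $\delta\le s$ on the cap. For the second claim put $s'=\min\{s,r_0/2\}$. By (b), the cap contains a cylinder of height $s'/2$ and radius $\sqrt{r_0s'/2}$ on which $\delta\ge s'/8$. This cylinder contains a simplex of comparable volume.
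\end{proof}

\begin{lemma}\label{lem:cones}
There is a constant $C_d$ with the following properties.
\begin{enumerate}[label=\emph{(\alph*)},noitemsep]
\item If $\nu(\Gamma(u,s,b))\le as^\alpha$ for all $u,s$, then $[\nu]\le b\max\{1,C_da\}$.
\item If $\nu(\Gamma(u,s,b))\ge as^\alpha$ for some $u,s$, then $[\nu]\ge b\min\{1,a/C_d\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda\ge1$, a spherical cap of radius $\sqrt s$ is covered by $C_d\lambda^{(d-1)/2}$ caps of radius $\sqrt{s/\lambda}$. So $\Gamma(u,s,\lambda b)$ is covered by that many sets $\Gamma(u_j,s/\lambda,b)$. Under the hypothesis of (a) we obtain
\[
\nu(\Gamma(u,s,\lambda b))\le C_d\,a\,\lambda^{-1}s^\alpha ,
\]
which proves (a). If $[\nu]<b/\lambda$ for some $\lambda\ge1$, the same bound gives $\nu(\Gamma(u,s,b))\le C_d\lambda^{-1}s^\alpha$. Under the hypothesis of (b) this forces $\lambda\le C_d/a$, which proves (b).
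\end{proof}

\paragraph{Reduction}
Replacing $Y$ by $Y/T$ leaves $\gamma$ unchanged and divides $\Car(\nu)$ by $T$. After this substitution, \eqref{eq:pi} reads
\begin{equation}\label{eq:family}
\pi(dx,dy)=\mu(dx)\,\pi_x(dy),\qquad\pi_x(dy)=e^{\ip xy-\varphi(x)}\sigma(dy)
\end{equation}
for some measure $\sigma$. The function $\varphi$ is the logarithm of the Laplace transform of $\sigma$. It is convex and finite almost everywhere on $\Omega$, so it is finite, smooth and bounded below on $\Omega$. For bounded $h$,
\begin{equation}\label{eq:deriv}
\nabla_x\E_xh=\Cov_x(h,Y),\qquad\nabla^2\varphi(x)=\Cov_x(Y,Y).
\end{equation}
Given $Y=y$, the law of $X$ is proportional to $e^{\ip xy-\varphi(x)}\mu(dx)$.

Now keep the kernel $\pi_x$ and replace $\mu$ by the probability measure proportional to $\delta^\kappa dx$. The measures $\mu$ and $\nu$ change by densities bounded above and below. Hence $\cE(h)$ and $\Var_\nu(h)=\min_c\int(h-c)^2d\nu$ change by bounded factors. So does each $[\nu_p]$, by Lemma~\ref{lem:cones}(a), while $\varphi$ is unchanged.

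\emph{Until the end of Appendix~\ref{app:main} we therefore assume \eqref{eq:family} with $\mu\propto\delta^\kappa dx$.} This $\mu$ is log-concave. We put $n=d+\kappa$ and $\beta=\beta(\varphi)$.

\begin{lemma}\label{lem:ibp}
Let $z\in\Omega$ and let $F\ge0$ be bounded and $C^1$ on $\Omega$. Suppose that $\ip{z-x}{\nabla F(x)}\ge J(x)$, where the negative part of $J$ is $\mu$-integrable. Then $\int J\,d\mu\le n\int F\,d\mu$. In particular, for all $z\in\Omega$ and $y\in\R^d$,
\begin{equation}\label{eq:fenchel}
\E\big[\varphi(X)-\varphi(z)+\ip{z-X}y\ \big|\ Y=y\big]\le n .
\end{equation}
\end{lemma}

\begin{proof}
For $\tau<1$ the set $K_\tau=z+\tau(K-z)$ is a compact subset of $\Omega$. The map $H_t(x)=x+t(z-x)$ sends $K_\tau$ into itself, has Jacobian $(1-t)^d$, and satisfies $\delta\circ H_t\ge(1-t)\delta$. Therefore
\[
\int_{K_\tau}F\circ H_t\,d\mu\le(1-t)^{-n}\int_{K_\tau}F\,d\mu,\qquad0\le t<1,
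\]
with equality at $t=0$. Differentiate at $t=0$ and let $\tau\uparrow1$. For \eqref{eq:fenchel}, take $F(x)=e^{\ip xy-\varphi(x)}$ and use $\ip{z-x}{\nabla\varphi(x)}\le\varphi(z)-\varphi(x)$.
\end{proof}

For $\kappa=0$, \eqref{eq:fenchel} is a standard bound for log-concave densities; see \cite{Fra}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{A lower bound on the gap}

\begin{proposition}\label{prop:gap}
$1/\gamma\le1+16\beta$.
\end{proposition}

\begin{proof}
Assume $\beta<\infty$. Let $h$ be bounded, and put $f(x)=\E_xh$ and $Q(x)=\Var_x(h)$. Since $\Var_\nu(h)=\cE(h)+\Var_\mu(f)$, it suffices to prove
\begin{equation}\label{eq:poincare}
\int_O(f-f_O)^2d\mu\le16\beta\int_OQ\,d\mu
\end{equation}
for every open convex $O$ with $\overline O\subset\Omega$. Here $f_O$ is the $\mu$-average of $f$ over $O$.

We use the following form of the localization lemma \cite[Section~2]{KLS}. If $F_1,F_2$ are continuous on $\overline O$, with $\int_OF_1\,dx>0$ and $\int_OF_2\,dx=0$, then the same two relations hold on some segment in $\overline O$, for a weight that is the $(d-1)$th power of a nonnegative affine function. So if \eqref{eq:poincare} fails, there is a segment with a log-concave probability density $\omega$ such that $\Var_\omega(f)>16\beta\int Q\,\omega$. We show that this is impossible.

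Parametrize the segment affinely by $t\in[0,1]$. By \eqref{eq:beta}, \eqref{eq:deriv} and the Cauchy--Schwarz inequality,
\[
-\frac\beta t\le\varphi'(t)\le\frac\beta{1-t},\qquad f'(t)^2\le Q(t)\,\varphi''(t).
\]
The laws $\pi_x$ are mutually equivalent. So if $\varphi''$ vanishes at one point, it vanishes identically and $f$ is constant. We may thus assume $\varphi''>0$.

Let $m$ be the median of $\omega$ and let $S(t)=\int_t^1\omega$. By log-concavity, $\omega/(1-S)$ and $S/\omega$ are nonincreasing. Fix $m\le s\le t$. The first property gives $\omega\le2\omega(s)$ on $[s,1]$, so $S(t)/\omega(s)\le2(1-t)$. The second gives $\omega\le2\omega(m)$ on $[0,m]$, so $\omega(m)\ge1/(4m)$ and $S(t)/\omega(s)\le S(m)/\omega(m)\le2m$. Consequently
\[
S(t)\int_m^t\frac{\varphi''(s)}{\omega(s)}\,ds\le2\min\{1-t,m\}\Big(\frac\beta{1-t}+\frac\beta m\Big)\le4\beta .
\]
Muckenhoupt's inequality \cite{Muck} states that, for a positive weight $w$,
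\[
\int_m^1(f-f(m))^2\omega\le4\,\sup_{t>m}\Big(S(t)\int_m^t\frac1w\Big)\int_m^1f'^2w .
\]
With $w=\omega/\varphi''$, the right side is at most $16\beta\int_m^1Q\,\omega$. The interval $[0,m]$ is treated in the same way. Adding the two bounds gives the contradiction.
\end{proof}

\subsection{The mass of a cone}

For $0<\eps\le r_0/2$ put
\[
\beta_\eps=\max\big\{\ip{\nabla\varphi(x)}{z-x}:\ x,z\in K,\ \delta(x)\ge\eps\big\}.
\]
This number is finite, and it increases to $\beta$ as $\eps\downarrow0$.

\begin{proposition}\label{prop:mass}
For $y\ne0$ and $v=y/|y|$,
\begin{equation}\label{eq:posterior}
\E[\varrho_v(X)\mid Y=y]\le2\eps+\frac{n+2\beta_\eps}{|y|}.
\end{equation}
For all $u$, all $s\ge\eps$ and all $b>0$,
\begin{equation}\label{eq:mass}
\nu(\Gamma(u,s,b))\le C\Big(1+\frac{1+\beta_\eps}b\Big)^\alpha s^\alpha .
\end{equation}
In particular, $[\nu]\lesssim1+\beta$.
\end{proposition}

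\begin{proof}
Let $z=\xi_v-2\eps v$, so that $\delta(z)=2\eps$. For $x\in\Omega$, the midpoint $x'=(x+z)/2$ has $\delta(x')\ge\eps$. By monotonicity of $\nabla\varphi$,
\[
\ip{\nabla\varphi(x)}{z-x}\le\ip{\nabla\varphi(x')}{z-x}=2\ip{\nabla\varphi(x')}{z-x'}\le2\beta_\eps .
\]
Lemma~\ref{lem:ibp} with $F=e^{\ip\cdot y-\varphi}$ gives $\E[\ip{z-X}y\mid Y=y]\le n+2\beta_\eps$. This is \eqref{eq:posterior}, because $\ip{z-x}y=|y|(\varrho_v(x)-2\eps)$.

For $y\in\Gamma(u,s,b)$, Lemma~\ref{lem:geometry}(a) now yields
\[
\E[\varrho_u(X)\mid Y=y]\le s_1:=Cs\big(1+(1+\beta_\eps)/b\big).
\]
Markov's inequality gives $\nu(\Gamma(u,s,b))\le2\mu(\varrho_u\le2s_1)$, and \eqref{eq:mass} follows from Lemma~\ref{lem:geometry}(c). For the last claim take $b=1+\beta$, let $\eps\downarrow0$, and use Lemma~\ref{lem:cones}(a).
\end{proof}

\subsection{Construction of a bottleneck}

The next lemma produces a test function supported in a prescribed set $A$. Its Dirichlet form is bounded in proportion to $\nu(A)$, which matters because $\nu(A)$ may be arbitrarily small.

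\begin{lemma}\label{lem:bottleneck}
Let $t\in\R$ and $L>0$, and let $\Sigma\subset\Omega$ be a closed simplex on which $\varphi\ge t+2L$. Let $\cW\subset\Omega$ have at most $2d$ points. Let $A$ be a Borel set that contains every $y$ with the following property:
\begin{equation}\label{eq:A}
\text{for some }z\in\Sigma,\qquad\varphi(w)+\ip{z-w}y>t\quad\text{for all }w\in\cW .
\end{equation}
Then there is a function $h:\R^d\to[0,1]$, vanishing outside $A$, such that
\[
\cE(h)\le\frac{4n\,\nu(A)}L,\qquad
\nu(h=1)\ge\frac{\mu(\Sigma)}{d+1}-\frac{n\,\nu(A)+2d\,\mu(\Sigma)}L .
\]
\end{lemma}

\begin{proof}
For $x\in\Sigma$ and any $y$, some vertex $z$ of $\Sigma$ has $\ip{z-x}y\ge0$. Hence we can fix a vertex $z$ such that the event
\[
E=\{X\in\Sigma,\ \ip{z-X}Y\ge0\}
\]
has probability at least $\mu(\Sigma)/(d+1)$. Define
\begin{gather*}
V(x,y)=\varphi(x)+\ip{z-x}y,\qquad W(y)=\inf_{x\in\Omega}V(x,y),\\
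h(y)=\clip\Big(\frac{W(y)-t}L,0,1\Big),\qquad U(x,y)=\big(V(x,y)-\max\{W(y),t\}\big)_+ .
\end{gather*}
The function $W$ is finite and concave. If $y\notin A$, then $V(w,y)\le t$ for some $w\in\cW$. So $h$ vanishes outside $A$, and
\[
U(x,y)\le\mathbf 1_A(y)\big(V(x,y)-W(y)\big)+\sum_{w\in\cW}e^{V(x,y)-V(w,y)} .
\]
Note that $V(x,y)-V(w,y)=\varphi(x)-\varphi(w)+\ip{w-x}y$. Thus each exponential above equals $d\pi_w/d\pi_x$, which has $\pi_x$-mean one. Applying \eqref{eq:fenchel} at $w\in\Omega$ and taking the supremum over $w$ also gives $\E[V(X,y)-W(y)\mid Y=y]\le n$. Therefore, for every measurable $F:\Omega\to[0,1]$,
\begin{equation}\label{eq:U}
\E\big[F(X)\,U(X,Y)\big]\le n\,\nu(A)+2d\int F\,d\mu .
\end{equation}

On $E$ we have $V(X,Y)\ge t+2L$, so either $h(Y)=1$ or $U(X,Y)\ge L$. Markov's inequality and \eqref{eq:U} with $F=\mathbf 1_\Sigma$ give the bound on $\nu(h=1)$.

It remains to bound $\cE(h)$. If $h(y)>h(y')$, then for every $x\in\Omega$,
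\[
L\big(h(y)-h(y')\big)\le W(y)-\max\{W(y'),t\}\le V(x,y)-V(x,y')+U(x,y').
\]
Multiply by $(h(y)-h(y'))_+$, which is at most $h(y)$, and integrate against $\pi_x\otimes\pi_x$. With $F(x)=\E_xh$, symmetry and \eqref{eq:deriv} give
\[
L\Var_x(h)\le\Cov_x\big(h,V(x,\cdot)\big)+F(x)\,\E_xU=\ip{z-x}{\nabla F(x)}+F(x)\,\E_xU .
\]
Apply Lemma~\ref{lem:ibp} with $J(x)=L\Var_x(h)-F(x)\,\E_xU$, whose negative part is integrable by \eqref{eq:U}. Since $\int F\,d\mu\le\nu(A)$, we obtain $L\,\cE(h)\le(2n+2d)\,\nu(A)\le4n\,\nu(A)$.
\end{proof}

\begin{proposition}\label{prop:converse}
We have $\beta\lesssim1+[\nu]$. If zero is a median of each coordinate of $Y$, then also $\beta\lesssim1/\gamma$.
\end{proposition}

\begin{proof}
Fix $\eps$ and put $B=\beta_\eps$. It suffices to prove both bounds for $B$, uniformly in $\eps$. Since $\gamma\le1$, we may assume $B\ge B_0$, where $B_0\ge1$ is a large constant chosen last.

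Let $x_*$ attain the maximum in $\beta_\eps$. Put $u=\nabla\varphi(x_*)/|\nabla\varphi(x_*)|$ and $s=\varrho_u(x_*)$. Then $\eps\le s\le2R_0$ and $B=s|\nabla\varphi(x_*)|$. By convexity,
\[
\varphi(x)\ge\varphi(x_*)+B\big(1-\varrho_u(x)/s\big).
\]
Lemma~\ref{lem:geometry}(c) gives a simplex $\Sigma\subset\Omega\cap\{\varrho_u\le s/2\}$ with $\mu(\Sigma)\ge cs^\alpha$. On it we have $\varphi\ge t+2L$, where
\[
t=\varphi(x_*)+B/4,\qquad L=B/8 .
\]
We distinguish two cases, according to a small constant $s_0$ that is fixed in the first.

\paragraph{Case 1: $s\le s_0$.}
Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $u^\perp$, and put
\[
\eta=\sqrt{2R_0s},\qquad\lambda=(1+18\sqrt d)^2R_0/r_0,\qquad a_i^\pm=-\lambda su\pm9\sqrt d\,\eta\,e_i .
\]
Let $\cW$ consist of $x_*$ and the points $x_*+a_i^\pm$. We require $(1+2\lambda)s_0\le r_0/2$.

Let $a$ be one of the vectors $a_i^\pm$. By Lemma~\ref{lem:geometry}(a), $x_*+2a=\xi_u-(1+2\lambda)su+e$, where $e\perp u$ and $|e|\le(1+18\sqrt d)\eta=\sqrt{2\lambda r_0s}$. By Lemma~\ref{lem:geometry}(b), this point lies in $K$ at distance at least $s\ge\eps$ from the boundary. Hence the midpoint $w=x_*+a$ has $\delta(w)\ge\eps$. As $w+a\in K$,
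\begin{equation}\label{eq:w}
\varphi(w)-\varphi(x_*)\le\ip{\nabla\varphi(w)}a\le B .
\end{equation}

We now locate the points $y$ that satisfy \eqref{eq:A}. Write $y=y_uu+y_\perp$ with $y_\perp\perp u$, and put $\zeta=\ip{z-x_*}y$. Taking $w=x_*$ in \eqref{eq:A} gives $\zeta>B/4$. The other points of $\cW$, together with \eqref{eq:w}, give $\ip{a_i^\pm}y<\zeta+3B/4<4\zeta$. Choosing the best index and sign, we get
\[
9\eta|y_\perp|\le\lambda s\,(y_u)_++4\zeta .
\]
(For $d=1$ this is trivial.) The component of $z-x_*$ along $u$ lies in $[0,s]$, and $|z-x_*|\le2\eta$ by Lemma~\ref{lem:geometry}(a). So $\zeta\le s(y_u)_++2\eta|y_\perp|$. Combining the last two inequalities,
\[
\eta|y_\perp|\le(\lambda+4)s\,(y_u)_+,\qquad B/4<\zeta\le(2\lambda+9)s\,(y_u)_+ .
\]
In particular $y_u>0$, and $|y/|y|-u|\le|y_\perp|/y_u\le C\sqrt s$. Thus Lemma~\ref{lem:bottleneck} applies with
\[
A=\Gamma(u,C_1s,c_1B)
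\]
for some constants $C_1\ge1$ and $c_1>0$. Since $C_1s\ge\eps$ and $B\ge1$, \eqref{eq:mass} gives $\nu(A)\le C_2s^\alpha$. The constants $c_1,C_1,C_2$ do not depend on $s_0$, so we can also require $C_2s_0^\alpha\le1/2$. This fixes $s_0$.

If $B_0$ is large enough, the function $h$ of Lemma~\ref{lem:bottleneck} satisfies
\[
\nu(A)\ge\nu(h=1)\ge cs^\alpha,\qquad\cE(h)\le Cs^\alpha/B .
\]
Lemma~\ref{lem:cones}(b) gives $[\nu]\ge cB$. Moreover $\nu(h=0)\ge1/2$, so $\Var_\nu(h)\ge\nu(h=1)\,\nu(h=0)\ge cs^\alpha$. Hence $\gamma\le C/B$.

\paragraph{Case 2: $s>s_0$.}
Now $\mu(\Sigma)\ge c$. Take $\cW=\{x_*\}$. Condition \eqref{eq:A} implies $2R_0|y|>B/4$, so we may take
\[
A=\{|y|\ge B/(8R_0)\}=\Gamma\big(u,4,B/(2R_0)\big).
\]
As $\nu(A)\le1$, Lemma~\ref{lem:bottleneck} gives $\nu(A)\ge c$ when $B_0$ is large. Again $[\nu]\ge cB$ by Lemma~\ref{lem:cones}(b).

Suppose that the coordinates of $Y$ have median zero, and put $L'=B/(8R_0\sqrt d)$. Some signed coordinate vector $e$ satisfies $\nu(\ip ye\ge L')\ge\nu(A)/(2d)$. Hence $h(y)=\clip(\ip ye/L',0,1)$ has $\Var_\nu(h)\ge c$. This $h$ is a nondecreasing $(1/L')$-Lipschitz function of $\ip ye$, so
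\[
L'\Var_x(h)\le\Cov_x\big(h,\ip Ye\big)=\partial_e\E_xh .
\]
The integral of the right side along any chord of $K$ parallel to $e$ is at most one. Since $\mu$ has a bounded density, $\cE(h)\le C/B$. Hence $\gamma\le C/B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $Y$ by $Y-p$ preserves $\gamma$ and the form \eqref{eq:family}, with $\varphi_p=\varphi-\ip p\cdot$ in place of $\varphi$. By Propositions~\ref{prop:gap}, \ref{prop:mass} and~\ref{prop:converse}, for every $p$,
\[
1/\gamma\lesssim1+\beta(\varphi_p)\asymp1+[\nu_p].
\]
When $p$ is a vector of coordinatewise medians, Proposition~\ref{prop:converse} also gives $1+\beta(\varphi_p)\lesssim1/\gamma$. Taking the infimum over $p$ and undoing the reduction proves the two-sided estimate.

Since $\beta(\varphi_p)$ and $\beta(\varphi)$ differ by at most $2R_0|p|$, we have $\gamma>0$ if and only if $[\nu]<\infty$. Condition \eqref{eq:carleson} says that $\nu(\Gamma(u,s,1))\le as^\alpha$ for some $a$ and all $u,s$. It implies $[\nu]<\infty$ by Lemma~\ref{lem:cones}(a). Conversely, if $b>\max\{1,[\nu]\}$, then $\nu(\Gamma(u,s,1))\le\nu(\Gamma(u,bs,b))\le b^\alpha s^\alpha$.
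\end{proof}

\section{Growth of the normalizer}\label{app:normalizer}

We return to the original coupling \eqref{eq:pi}. Put $k(x,y)=q_T(x,y)/g_0(y)$, so that $\int k(x,y)\,\mu(dx)=1$.

\begin{lemma}\label{lem:start}
Assume \emph{(K)}, \emph{(R)} and $\int|y|^\alpha d\nu<\infty$. Then $g^\star/g_0$ is bounded, and $g_0/g^\star\in L^p(\nu)$ for every $p<\infty$.
\end{lemma}

\begin{proof}
Restrict the integral defining $g_0(y)$ to the cap of height $R_0/(1+|y|)$ in the direction of $y$. Lemma~\ref{lem:geometry}(c) gives $k(x,y)\le C'(1+|y|)^\alpha$ for $x\in K$, where $C'$ may depend on $T$ and $K$.

The function $w=1/D^\star$ is bounded on $\Omega$, because $\varphi$ is bounded below. Hence
\[
G(y):=\frac{g^\star(y)}{g_0(y)}=\int k(x,y)\,w(x)\,\mu(dx)
\]
is bounded. Also $\pi_x(dy)=w(x)k(x,y)G(y)^{-1}\nu(dy)$. Put $\eta(t)=C'\int_{\{G<t\}}(1+|y|)^\alpha d\nu$ and $m=\eta(\infty)\ge1$. Then $\eta(t)\to0$ as $t\to0$.

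If $G(y)<t$, Markov's inequality gives $\int_{\{w<2t\}}k(x,y)\,\mu(dx)\ge1/2$. Integrating over such $y$, we get $\nu(G<t)\le2\eta(t)\,\mu(w<2t)$. If $w(x)<2t$, the formula for $\pi_x$ gives $\pi_x(G\ge4mt)\le1/2$. Hence $\mu(w<2t)\le2\nu(G<4mt)$, and
\[
\nu(G<t)\le4\eta(t)\,\nu(G<4mt).
\]
Iterating this inequality shows that $\nu(G<t)$ tends to zero faster than every power of $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cauchy}]
Condition \eqref{eq:carleson} holds, so $\gamma>0$ and $\beta<\infty$. By Lemma~\ref{lem:geometry}(c), $\int e^{\ip xy}\mu(dx)\le Ce^{|y|}|y|^{-\alpha}$. Therefore $k(x,y)\ge c|y|^\alpha e^{\ip xy-|y|}$.

Since $g^\star/g_0=\int k/D^\star\,d\mu$ is bounded, $D^\star(x)$ is at least a constant times $\int k(x,y)\,\nu(dy)$. Let $x$ tend to a boundary point $u$. By Fatou's lemma, $\liminf D^\star(x)$ is at least a constant times
\[
\int_{\{|y|-\ip uy\le1\}}|y|^\alpha\,\nu(dy)\ \ge\ c\int_1^\infty r^{\alpha}\,r^{-(d-1)/2}\,r^{-2}\,dr=\infty .
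\]
Thus $D^\star(x)$ and $\varphi(x)$ tend to infinity as $|x|\to1$.

For each $R$ we then have $\pi_x(|Y|\le R)\le e^{R+\varphi(0)-\varphi(x)}\to0$ as $|x|\to1$. By \eqref{eq:posterior}, $\E[\delta(X)\mid Y=y]\le(d+2\beta)/|y|\to0$ as $|y|\to\infty$. Together these facts show that $P$ preserves the class of bounded functions vanishing at infinity.

Let $f=\mathbf 1_{B(0,1)}$ and $h=\sum_{j=0}^{N-1}P^jf$. The function $h$ vanishes at infinity and has mean $N\nu(B(0,1))$, so $\osc h\ge N\nu(B(0,1))$. On the other hand, $h-Ph=f-P^Nf$ has oscillation at most $2$. Letting $N\to\infty$ completes the proof.
\end{proof}

\end{document}
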